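# A Short Proof of the Distance Theorem for Convex Quadratic Forms

Claude

*Autonomous unpublished manuscript*

Zolezzi's distance theorem states that a well-conditioned continuous convex quadratic form on a real Banach space lies at distance exactly the reciprocal of its condition number from the ill-conditioned ones. We give a short proof, based on minimizing the form over a supporting hyperplane of the unit ball. The only tools are the Hahn-Banach theorem and the Neumann series. For well-conditioned problems constrained to a closed subspace, the reciprocal of the condition number follows as a lower bound for the distance, and an example shows that this bound can be strict.

*Keywords:* Condition number, distance to ill-conditioning, Eckart-Young theorem, convex quadratic forms

*Mathematics Subject Classification:* 49K40

## 1. Introduction

An invertible matrix $A$ lies at distance $1/\|A^{-1}\|$ from the singular matrices. This is due to Eckart and Young [5] for the Euclidean norm and to Gastinel for general norms, see [6]. Results of the same type are known for many numerical problems [2], for conic linear systems [7] and for metrically regular mappings [4].

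Zolezzi [8, Theorem 3.3] proved such a formula for the minimization of a convex quadratic form on a real Banach space under linear perturbations. For later developments see [9], [10]. The difficulty is to find an ill-conditioned form close to the given one, since its operator must remain symmetric and nonnegative. In a Hilbert space one can subtract a multiple of the identity, but this is not available for a general norm.

The proof in [8], the only one of the full statement known to us, subtracts a rank-one operator given by a formula involving $A^{-1}$ and exhibits a vector in the kernel of the difference. It relies on three auxiliary facts about a symmetric nonnegative isomorphism $A$:

- its coercivity [1, Lemma 4.123];
- the formula $\|A^{-1}\|=\sup_{\|p\|=1}\langle p,A^{-1}p\rangle$;
- the inequality $\langle p,u\rangle^2\le\langle Au,u\rangle\langle p,A^{-1}p\rangle$.

Our proof needs none of these facts and no kernel vector. We take a functional $q$ supporting the unit ball and subtract from the form the largest multiple of $q^2$ that leaves it nonnegative. By homogeneity, the new form minus $q$ is unbounded below, so the new form is ill-conditioned. This step does not involve $A^{-1}$. Coercivity, with its best constant, comes out as a consequence.

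Several ingredients are borrowed. The Neumann series argument for the lower bound is classical and also appears in [8]. Building a rank-one perturbation from a supporting functional goes back to Gastinel. Symmetric rank-one perturbations are used in [8], and by Dontchev, Eberhard and Rockafellar [3] to compute the distance to loss of monotonicity in Hilbert spaces. Our contribution is the variational choice of the perturbation, which makes the verifications immediate.

Section 2 contains the definitions and Section 3 the proof. In Section 4 we deduce the constrained estimate [8, Theorem 4.4], extended to Banach spaces, and show that it is not an equality in general.

## 2. Definitions and Notations

We work in the setting of [8]. Let $E\ne\{0\}$ be a real Banach space, with dual $E^*$ and pairing $\langle\cdot,\cdot\rangle$. Let $T$ be the set of all functions
$$f(x)=\tfrac12\langle Ax,x\rangle,\qquad x\in E,$$
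where $A:E\to E^*$ is bounded, linear, symmetric and nonnegative. The form $f$ determines its operator $A$. If $g\in T$ has operator $B$, we put
$$\operatorname{dist}(f,g)=\|A-B\|.$$

For $p\in E^*$ write $f_p(x)=f(x)-\langle p,x\rangle$. We call $f\in T$ *well-conditioned* if every $f_p$ has exactly one minimizer $m(p)$ on $E$, and the *condition number*
$$\operatorname{cond}(f)=\limsup_{p\to0}\|m(p)\|/\|p\|$$
is finite. The remaining forms in $T$ are *ill-conditioned*, and $IC$ denotes the set of them. An *isomorphism* is a bounded linear bijection with bounded inverse.

## 3. The Distance Theorem

We first express the definitions in terms of the operator.

**Proposition 3.1.** *A form $f\in T$ is well-conditioned iff its operator $A$ is an isomorphism. In this case $\operatorname{cond}(f)=\|A^{-1}\|$.*

**Proof.** The function $f_p$ is convex with gradient $Ax-p$, so its minimizers are the solutions of $Ax=p$. Hence there is exactly one minimizer for each $p$ iff $A$ is bijective, and then $m=A^{-1}$. The ratio $\|A^{-1}p\|/\|p\|$ is constant along rays, so its upper limit at $0$ equals its supremum $\|A^{-1}\|$. □

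The key step is the following estimate, which holds for every form in $T$.

**Proposition 3.2.** *Let $f\in T$ have operator $A$, and let $\|u\|=1$. Then*
$$\operatorname{dist}(f,IC)\le\langle Au,u\rangle.$$

**Proof.** By the Hahn-Banach theorem choose $q\in E^*$ with $\|q\|=\langle q,u\rangle=1$. Put
$$H_\lambda=\{x\in E:\langle q,x\rangle=\lambda\},\qquad t=\inf_{H_1}f,\qquad g(x)=f(x)-t\langle q,x\rangle^2 .$$
Since $u\in H_1$, we have $0\le t\le f(u)$. The form $g$ has the symmetric operator $Bx=Ax-2t\langle q,x\rangle q$, and
$$\|A-B\|=2t\le\langle Au,u\rangle .$$

It remains to see that $g\in IC$. We have
$$\inf_{H_\lambda}g=0\qquad\text{for every real }\lambda. \tag{1}$$
Indeed, this holds for $\lambda=1$ by the choice of $t$, hence for all $\lambda\neq0$ by homogeneity, and for $\lambda=0$ because $g=f$ on $H_0$. By (1), $g\ge0$ on $E$, so $g\in T$. Again by (1), $\inf_{H_\lambda}g_q=-\lambda$ for every $\lambda$. Thus $g_q$ is unbounded below and has no minimizer, whence $g\in IC$. □

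**Theorem 3.3** (Zolezzi). *For every well-conditioned $f\in T$,*
$$\operatorname{dist}(f,IC)=1/\operatorname{cond}(f).$$

**Proof.** By Proposition 3.1 the operator $A$ of $f$ is an isomorphism and $\operatorname{cond}(f)=\|A^{-1}\|$. Let $g\in T$ have operator $B$ with $\|A-B\|<1/\|A^{-1}\|$. Then $B$ has the bounded inverse $\sum_{n\ge0}\big(A^{-1}(A-B)\big)^nA^{-1}$, so $g$ is well-conditioned by Proposition 3.1. This gives the first inequality below, and Proposition 3.2 gives the second:
$$\frac1{\|A^{-1}\|}\le\operatorname{dist}(f,IC)\le\inf_{\|u\|=1}\langle Au,u\rangle\le\inf_{\|u\|=1}\|Au\|=\frac1{\|A^{-1}\|}. \tag{2}$$
Hence equality holds throughout. □

By (2), a well-conditioned form is coercive, and its best coercivity constant is $1/\operatorname{cond}(f)$.

For comparison with [8], we note that if $A$ is an isomorphism, the coefficient in Proposition 3.2 is $2t=1/\langle q,A^{-1}q\rangle$. So our perturbations belong to the same rank-one family as Zolezzi's, although the proof never uses this formula. In [8] the functional $q$ is chosen so that $\langle q,A^{-1}q\rangle$ is nearly maximal, and the size of the perturbation, the nonnegativity of the new form and its degeneracy are established by separate arguments. Here all three are read off from the definition of $t$ as an infimum over $H_1$.

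## 4. Linear Constraints

Let $K\ne\{0\}$ be a closed linear subspace of $E$ and let $f\in T$. We call the problem $(K,f)$ *well-conditioned* if, for every $p\in E^*$, the function $f_p$ has exactly one minimizer $m_K(p)$ on $K$, and
$$\operatorname{cond}(K,f)=\limsup_{p\to0}\|m_K(p)\|/\|p\|$$
is finite. Let $IC(K)$ be the set of $g\in T$ for which $(K,g)$ is not well-conditioned. As in [8], the forms are defined and nonnegative on all of $E$, and distances are measured on $E$.

**Theorem 4.1.** *If $f\in T$ and $(K,f)$ is well-conditioned, then*
$$\operatorname{dist}(f,IC(K))\ge1/\operatorname{cond}(K,f).$$

**Proof.** Let $g\in T$ have operator $B$. Its restriction $g|_K$ is a convex quadratic form on the Banach space $K$, with operator $x\mapsto(Bx)|_K$. The minimizers of $g_p$ on $K$ depend only on $p|_K$. Moreover $\|p|_K\|\le\|p\|$, and by the Hahn-Banach theorem every element of $K^*$ has an extension to $E$ with the same norm. Therefore $(K,g)$ is well-conditioned iff $g|_K$ is, and the two condition numbers agree.

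Restriction to $K$ does not increase distances. So for $g\in IC(K)$, Theorem 3.3 applied in $K$ yields
$$\operatorname{dist}(f,g)\ge\operatorname{dist}(f|_K,g|_K)\ge1/\operatorname{cond}(f|_K)=1/\operatorname{cond}(K,f).\qquad\square$$

Suppose that $E$ is a Hilbert space and that the operator $A$ of $f$ is an isomorphism. By (2), $\langle Ax,y\rangle$ is then an equivalent scalar product on $K$, so $(K,f)$ is well-conditioned by the Riesz representation theorem. Thus Theorem 4.1 contains [8, Theorem 4.4].

**Example 4.2.** The inequality in Theorem 4.1 can be strict. Let $E$ be the Euclidean plane, $K=\mathbb{R}e_1$ and
$$A=\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$
Then $m_K(p)=p_1e_1$, so $\operatorname{cond}(K,f)=1$. If $g\in IC(K)$ has operator $B$, then $g(e_1)=0$. Since $g\ge0$ on $E$, the point $e_1$ minimizes $g$ on $E$, whence $Be_1=0$. It follows that $\|A-B\|\ge\|Ae_1\|=\sqrt2$, and so
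$$\operatorname{dist}(f,IC(K))\ge\sqrt2>1/\operatorname{cond}(K,f).$$
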